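# Maximizing Quantitative Traits over Many Seasons: The Trade-off Between Breeding Budget and Time in an Additive Model with Linkage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A breeder who can grow $b$ progeny over $T$ seasons wants the best resulting line to be as good as possible. We determine the growth of this expected maximum under the best adaptive mating design. The model has a fixed number of inbred founders, a chromosome of fixed genetic length, and $L$ equally spaced additive loci with known, independent normal effects. Progeny are inbred lines that can be genotyped and reused. Let $\lambda\ge0$ be the least number with

$$\sum_{d\ge1}\frac{(\log_2 b-d\lambda)_+^d}{(d!)^2}\le T,$$

and let $K=b2^{-\lambda}$. We prove that the optimum is $\sqrt{\min\{L,K\}}$ founder standard deviations. This holds up to a factor polylogarithmic in $b$ when $T$ is polylogarithmic in $b$, and up to a factor $b^{o(1)}$ for every $T$. The returns to time therefore come in steps. When $L\ge b$, horizons of $\log_2b$, $(\log_2b)^2$ and $(\log_2b)^3$ seasons yield $b^{1/4+o(1)}$, $b^{1/3+o(1)}$ and $b^{3/8+o(1)}$, with plateaus in between. To the same accuracy, $K$ is the number of equally spaced linked genes that can be pyramided in the worst case.

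*Key words:* mating design, expected maximum, gene pyramiding, linkage, selection limits

## 1. Introduction

Plant breeding is limited by the number of plants that can be grown and by the number of seasons available. Hunter and McClosky (2016) formulated the *max breeding problem* for one season: divide $b$ progeny among parent pairs so as to maximize the expected trait value of the best child. For normal progeny distributions, they showed that only pairs with non-dominated means and variances receive any budget. The populations in their experiments come from a genetic model in which trait loci lie on a linkage map and progeny arise by random meiosis.

Breeding programs last many seasons, and the progeny of one season are the parents of the next. The candidate pairs then depend on earlier decisions. Linkage also becomes a constraint, because favorable alleles at nearby loci are joined only by rare crossovers. We ask how large the expected maximum can be made, and how much budget can be exchanged for time.

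Earlier work approaches this question from three directions. Selection limit theory analyzes specified schemes of selection and mating (Robertson, 1960; Hill and Robertson, 1966), and Weissman and Barton (2012) show how map length limits adaptation under random mating. Look-ahead selection uses simulation to choose crosses for their effect on the final generation (Moeinizade et al., 2019). Gene pyramiding seeks an inexpensive schedule of crosses that produces a given genotype. Servin et al. (2004) optimize over binary pedigrees, Canzar and El-Kebir (2011) prove a general version NP-hard and give an integer program, and De Beukelaer et al. (2015) search heuristically over schedules that reuse material.

The closest work we know is the preprint arXiv:2612.06866 (2026). It bounds the number of offspring needed to assemble a target genotype, allows adaptively chosen pedigrees, and gives constructions based on trees of crosses. Its bounds use the fact that the number of founder boundaries on a chromosome at most doubles in a generation, apart from new crossovers. That fact is our Lemma B.1, and it accounts for the term $d=1$ of the series in the abstract. We could consult only excerpts of the preprint, and saw no counterpart in them to the remaining terms.

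Our contribution is the whole trade-off. We give a design that attains it and prove that no adaptive design does better, within the factors stated above.

### 1.1 Problem Statement and Overview of Approach

We represent the chromosome by $[0,1]$ and label the founders $1,\dots,r$. A *line* is a right-continuous step function $x:[0,1]\to\{1,\dots,r\}$ that records the founder origin of each position. The founders are the constant functions.

A progeny of two lines is formed by drawing a finite set $X\subset(0,1)$ of crossovers. Copying starts from a parent chosen by a fair coin and switches parent at each point of $X$. Thus one season is one cycle of crossing and producing doubled haploids.

Locus $i$ lies at $p_i=(i-\frac12)/L$, and the allele of founder $f$ there has effect $\beta_{fi}$. The trait value of a line is

$$Y(x)=\sum_{i=1}^L\beta_{x(p_i),i}.$$

Before each season, a *design* chooses parent pairs among the founders and all earlier progeny, together with the number of progeny from each pair. It may use the effects, all earlier crossovers and coins, and independent randomization.

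**Multi-season max breeding problem:** Among designs with at most $T$ seasons and at most $b$ progeny in total, find

$$V(b,T)=\sup\ \mathrm E\Big[\max_xY(x)\Big],\tag{1}$$

where $x$ ranges over the founders and progeny, and the expectation includes the effects.

We solve (1) by finding how many founder segments can be placed in one line.

#### 1.1.1 Sharing a cross among many recombinations

A crossover lands in a given window of length $u$ about once in $1/u$ progeny. A family grown for that one crossover is almost entirely wasted. Suppose instead that the two parents carry the material for many required recombinations at well-separated places. Then one family supplies all of them, in different children. Building such parents is an assembly problem of the same kind at a coarser resolution, so the idea can be applied recursively. Each level of recursion saves progeny and costs seasons.

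#### 1.1.2 Counting junctions under an arbitrary design

A line that carries many inherited crossovers, called *junctions* after Fisher (1954), must carry some that are close together. A new crossover is unlikely to fall near a recent junction unless the parents already carry many recent junctions. We turn this observation into a recursion over blocks of seasons. It matches the recursion of the design, which gives the coefficients $1/(d!)^2$ on both sides.

### 1.2 Notation and Assumptions

We write $\log$ for the base 2 logarithm, $z_+=\max\{z,0\}$, and $|I|$ for the length of an interval. Throughout, $b\ge4$, $T\ge1$ and $L\ge1$ are integers, and $r\ge2$ is fixed.

**Assumption 1.** The effects $\beta_{fi}$ are independent $N(0,1/L)$ variables, known before breeding starts. The crossover sets and coins are independent of each other and of the effects. The crossover sets have a common distribution. For a fixed $\rho\ge1$, all intervals $I\subset[0,1]$ and all $\delta>0$:

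1. $\mathrm E[\#(X\cap I)]\le\rho|I|$, and the expected number of points of $X$ within $\delta$ of another point of $X$ is at most $\rho\delta$;
2. $\mathrm E[\#X\cdot2^{\#X}]\le\rho$;
3. $\mathrm P\{\#X=1,\ X\subset I\}\ge|I|/\rho$.

Haldane's model, in which $X$ is a Poisson process of any fixed positive rate, satisfies these conditions. So does a single uniform crossover. Almost surely no two crossovers share a position and none falls on a locus.

Set

$$\nu=\log b,\qquad a=\lceil\log(5\rho(\nu+1))\rceil,\qquad w=2^a.$$

Then $a\ge4$ and $w=O(\nu)$. For real $\kappa$ and $\lambda\ge0$, define

$$S(\kappa,\lambda)=\sum_{d\ge1}\frac{(\kappa-(d-1)\lambda)_+^d}{(d!)^2}.$$

This will be approximately the number of seasons needed to join $2^\kappa$ segments with $2^\lambda$ progeny per segment. Finally, let

$$\lambda^*=\min\{\lambda\ge0:S(\nu-\lambda,\lambda)\le T\},\qquad K=K(b,T)=b\,2^{-\lambda^*}.\tag{2}$$

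## 2. The Multi-Season Max Breeding Problem

We begin with the first two terms of the series.

**Example 1.** If $T\le\nu/2$, then $K=2^T$, so each season doubles the number of segments. Doubling ends at $K=\sqrt b$. For $b^{1/2}\le K\le b^{2/3}$, equation (2) reads

$$T=\log K+\big(\log(K/\sqrt b)\big)^2.$$

Thus $j$ further doublings take $j^2+j$ further seasons.

To state the accuracy of our results, let

$$R=\begin{cases}(\log b)^{C}&\text{if }T\le(\log b)^A,\\[2pt] 2^{C\sqrt{\log b\,\log\log b}}&\text{otherwise.}\end{cases}$$

Here $A>0$ is any fixed number, and $C$ is a sufficiently large constant depending only on $A$, $r$ and $\rho$. In both cases $R=b^{o(1)}$. The constant $C_0$ below depends only on $r$ and $\rho$.

**Theorem 1.** *Under Assumption 1, for all $b$, $T$ and $L$,*

$$R^{-1}\sqrt{\min\{L,K\}}\ \le\ V(b,T)\ \le\ C_0(\log b)^2\sqrt{\min\{L,K\}}.$$

Theorem 1 rests on a result about gene pyramiding. A *target* specifies a founder at each of some set of loci.

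**Theorem 2.** *Under Assumption 1, the following hold for designs with at most $b$ progeny and $T$ seasons.*

*(i) Suppose that any two loci to which a target assigns different founders are more than $R/K$ apart. Then some design produces the target with probability at least $1-1/b$. This design observes only the founder origins at targeted loci.*

*(ii) Under every design, the largest number $J$ of changes of founder along any one line satisfies $\mathrm E[J]\le C_0K(\log b)^3$.*

*Proof.* Both theorems are proved in Appendix C. $\square$

As $T$ grows, $K$ alternates between periods of growth and plateaus.

**Corollary 1.** *Fix an integer $d\ge1$, let $c_d=(d+1)^{-d}(d!)^{-2}$, and let $b\to\infty$.*

*(i) If $T\sim c\nu^d$ with $0<c\le c_d$, then $\log K/\log b\to\big(d-1+(c(d!)^2)^{1/d}\big)/d$.*

*(ii) If $c_d\nu^d\le T=o(\nu^{d+1})$, then $\log K/\log b\to d/(d+1)$.*

*Under Assumption 1 and with $L\ge b$, the ratio $\log V(b,T)/\log b$ tends to half of the same limit.*

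*Proof.* Fix $\theta\in(0,1)$. If $\theta\ge1/(d+1)$, then

$$S(\nu-\theta\nu,\theta\nu)/\nu^d\to(1-d\theta)_+^d/(d!)^2.$$

If $\theta<1/(d+1)$, the term of index $d+1$ has order $\nu^{d+1}$. Since $S(\nu-\lambda,\lambda)$ is nonincreasing in $\lambda$, these facts determine the limit of $\lambda^*/\nu$. The last statement follows from Theorem 1. $\square$

Table 1: The first three plateaus when $L\ge b$, up to factors $b^{o(1)}$.

| Seasons $T$ | Segments $K$ | Expected maximum $V$ |
|---|---|---|
| $\nu/2\le T=o(\nu^2)$ | $b^{1/2}$ | $b^{1/4}$ |
| $\nu^2/36\le T=o(\nu^3)$ | $b^{2/3}$ | $b^{1/3}$ |
| $\nu^3/2304\le T=o(\nu^4)$ | $b^{3/4}$ | $b^{3/8}$ |

**Corollary 2.** *Under Assumption 1, fix $s>1$ and allow $\lceil(\log L)^s\rceil$ seasons. Consider the target that alternates between two founders at all $L$ loci. As $L\to\infty$, the least budget that produces it with probability at least $1/2$ is*

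$$L^{1+1/\lfloor s\rfloor+o(1)}.$$

*A budget of this form suffices for every target.*

*Proof.* Let $d=\lfloor s\rfloor$ and $b=\lceil L^{1+1/d\pm\varepsilon}\rceil$ for small $\varepsilon>0$. Then $T=o(\nu^{d+1})$. Also $T\ge c_d\nu^d$ for large $L$. For $d=1$ this uses $s>1$, and for $d\ge2$ it uses $c_d(1+1/d)^d<1$. Hence $K=L^{1\pm\varepsilon d/(d+1)+o(1)}$. Apply Theorem 2(i) with the plus sign, and Theorem 2(ii) and Markov's inequality with the minus sign. $\square$

The series enters both halves of the proof through one identity.

**Lemma 1.** *The function $S$ is continuous, nondecreasing in $\kappa$, nonincreasing in $\lambda$, and zero for $\kappa\le0$. For $\kappa\ge0$, we have $S(\kappa,\lambda)\le e^{2\sqrt\kappa}$ and*

$$\sum_{t=1}^\infty S(\kappa-\lambda-2t,\lambda+t)\ \le\ S(\kappa,\lambda)-\kappa\ \le\ \sum_{t=0}^\infty S(\kappa-\lambda-2t,\lambda+t).\tag{3}$$

*Proof.* The series converges locally uniformly, and $\sum_d\kappa^d/(d!)^2\le(\sum_d\kappa^{d/2}/d!)^2$. This gives everything but (3). Next,

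$$\int_0^\infty\frac{(\kappa-d\lambda-(d+1)t)_+^d}{(d!)^2}\,dt=\frac{(\kappa-d\lambda)_+^{d+1}}{((d+1)!)^2}.$$

Summing over $d\ge1$ gives

$$\int_0^\infty S(\kappa-\lambda-2t,\lambda+t)\,dt=S(\kappa,\lambda)-\kappa.$$

The integrand is nonincreasing in $t$, so (3) follows. $\square$

## 3. Allocating the Breeding Budget Across Seasons

Fix a target. A line *fits* a set $E$ if it has the specified founder at every targeted locus in $E$. Our design starts from lines that fit the short pieces of a set $E\subset[0,1]$ and produces one line that fits all of $E$.

For an integer $1\le\kappa\le\nu$, define

$$u_t=\frac{2^{t-\kappa}}{w},\qquad I_{t,i}=[\,iu_t,\ (i+w-t)u_t\,],\qquad 0\le t\le\kappa+1,\quad i=0,1,\dots.$$

The intervals $I_{0,i}$ have length $2^{-\kappa}$. Since $w\ge2(\kappa+1)$, the interval $I_{\kappa+1,0}$ contains $[0,1]$. Each $I_{t+1,i}$ is the union of

$$I^-_{t,i}=I_{t,2i}\qquad\text{and}\qquad I^+_{t,i}=I_{t,\,2i+w-t-2},$$

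which overlap in an interval $O_{t,i}$ of length $2u_t$.

Call $i$ *active* in round $t$ if $O_{t,i}\subset[0,1]$. If $i$ is inactive, then $I^-_{t,i}$ already contains $I_{t+1,i}\cap[0,1]$ and no cross is needed.

Algorithm 1 selects several plants from each family, as the schedules of De Beukelaer et al. (2015) also can. Its recursive step builds parents for which one family serves many intervals.

---

**Algorithm 1** $\mathrm{ASSEMBLE}(E,\kappa,\lambda)$

**Require:** For every interval $I$ with $|I|\le2^{-\kappa}$, an available line fits $E\cap I$.

1. If $\kappa\le0$, return an available line that fits $E$.
2. For $t=0,\dots,\kappa$:
   - (a) Set $g_t=2^{\lambda+t-2a}$, $\ \kappa_t=\kappa-\lambda-2t+3a$, and $\lambda_t=\lambda+t-a-1$.
   - (b) Divide the active indices into groups by their residues modulo $g_t$.
   - (c) For every nonempty group $G$, obtain two parents, running all calls in parallel:
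   $$x_G^\pm=\mathrm{ASSEMBLE}\Big(E\cap\bigcup_{i\in G}I^\pm_{t,i},\ \kappa_t,\ \lambda_t\Big).$$
   - (d) In one season, grow $w/u_t$ progeny from each pair $(x_G^-,x_G^+)$.
   - (e) For each active $i$, select a progeny of its group that fits $E\cap I_{t+1,i}$. If there is none, stop the whole procedure with failure.
3. Return a line that fits $E\cap I_{\kappa+1,0}=E$.

---

**Proposition 1.** *Let $h\ge0$, $\eta\ge0$ and $\kappa\le\min\{\nu,h\eta\}$ be integers, and let $\lambda=\eta+4ah$. Suppose that Assumption 1 and the requirement of Algorithm 1 hold. Then the algorithm uses at most $S(\kappa+1,\eta)$ seasons and at most $2^{\kappa+\lambda}$ progeny per season. If a complete run grows $n$ progeny, its failure probability is at most $ne^{-w/\rho}$.*

*Proof.* See Appendix A. $\square$

## 4. Bounding the Performance of Every Design

The *lineage* of position $p$ in line $x$ consists of $x$, the parent from which $x$ copied $p$, and so on back to a founder. A *junction* is a pair $(z,p)$, where $p$ is a crossover of the progeny $z$. A line $x$ *carries* $(z,p)$ if $z$ is on the lineage of $p$ in $x$. Every change of founder along $x$ occurs at a junction that $x$ carries.

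A *block* $B$ is a possibly empty run of consecutive seasons. The junctions of $B$ are those of the progeny grown in $B$. We write $n(B)$ for the expected number of those progeny.

A design can copy a rare, favorable crossover into many descendants. We therefore count such events once, by marking the junctions involved, and bound the unmarked junctions in every line.

**Definition 1.** Fix a design. A *$(D,\varphi)$-marking* of $B$ is a rule that permanently marks some junctions of $B$ at the end of each season of $B$, using only the history so far, such that:

1. at the end of each of these seasons, every line carries at most $D$ unmarked junctions of $B$;
2. the expected total number of marked junctions is at most $\varphi\,n(B)$.

**Proposition 2.** *Under Assumption 1, fix any design and integers $\kappa,\lambda\ge0$ with $\kappa+\lambda\le\nu+1$. Every block of at most $\lceil S(\kappa-2a,\lambda+2a)\rceil$ seasons has a $\big(2^\kappa,(\kappa+1)2^{-\lambda}\big)$-marking.*

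*Proof.* See Appendix B. $\square$

The proof divides the block into sub-blocks that correspond to the rounds of Algorithm 1. In sub-block $t$, a junction with a close neighbor is charged for $2^t$ junctions. This charge corresponds to the number of segments that one crossover joins in round $t$.

## 5. Concluding Remarks

In the model of Assumption 1, the function $K(b,T)$ governs both the optimal expected maximum and the number of linked genes that can be pyramided. The upper bounds allow the breeder to see every crossover and to adapt to it. Algorithm 1 comes within the stated factors using a schedule that is fixed once the target is known. Even with unlimited time the expected maximum is $O(\sqrt b\,\log^2b)$, and for $L\ge b$ the value $b^{1/2-o(1)}$ is reached in $b^{o(1)}$ seasons.

The results are asymptotic. The logarithmic factors dominate at present field sizes, so we do not propose Algorithm 1 for direct use. We have also assumed known additive effects and lines that remain available indefinitely.

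Two questions remain open. First, for horizons longer than polylogarithmic, our bounds differ by a factor $2^{O(\sqrt{\log b\log\log b})}$. We do not know whether unlimited time permits $\sqrt b$ up to logarithmic factors. Second, we do not know whether designs that choose parents only by progeny means and variances can pass the first plateau.

## A. Proof of Proposition 1

We use induction on $h$. There is nothing to prove if $\kappa\le0$, which covers $h=0$. Otherwise $h,\eta\ge1$, so $\lambda>4a$ and $g_t$ is an integer greater than $w$.

*Parameters of the recursive calls.* We have $\lambda_t=\eta_t+4a(h-1)$, where

$$\eta_t=\eta+t+3a-1\ge\eta+t+1.\tag{A.1}$$

Since $h\ge1$ and $a\ge4$,

$$\kappa_t+1\le\kappa-\eta-2t-a+1\le\kappa-\eta-2(t+1).\tag{A.2}$$

In particular, $\kappa_t\le\nu$ and $\kappa_t\le(h-1)\eta_t$. The parameters of each call therefore satisfy the hypotheses with $h-1$ in place of $h$.

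*Correctness.* We claim that at the start of round $t$, unless failure has occurred, each $E\cap I_{t,i}$ is fitted by an available line. For $t=0$ this is the requirement of the algorithm.

Within a group, the intervals $I^-_{t,i}$ have length at most $wu_t$, and their left endpoints are at least $2g_tu_t$ apart. The gaps between them therefore exceed $g_tu_t=2^{-\kappa_t}$. An interval of length at most $2^{-\kappa_t}$ meets at most one of them. The same holds for the intervals $I^+_{t,i}$, so both calls in step (c) meet their requirement.

Step (e) gives the claim for round $t+1$ at active indices, and it holds automatically at inactive ones.

*Budget.* Step (c) makes at most $2g_t$ calls. Each grows at most $2^{\kappa_t+\lambda_t}=2^{\kappa+\lambda}/(2g_t)$ progeny per season. Step (d) grows at most $g_tw/u_t=2^{\kappa+\lambda}$ progeny.

*Seasons.* By induction, (A.1) and (A.2), round $t$ takes at most $1+S(\kappa-\eta-2(t+1),\eta+t+1)$ seasons. By (3), the total is at most

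$$\kappa+1+\sum_{t\ge1}S(\kappa-\eta-2t,\eta+t)\le1+S(\kappa,\eta)\le S(\kappa+1,\eta).$$

*Failure.* A progeny fits $E\cap I_{t+1,i}$ if it starts from $x_G^-$ and has a single crossover, lying in $O_{t,i}$. Given the past, this has probability at least $u_t/\rho$. Hence the first failure occurs at a given call, round and index with probability at most

$$(1-u_t/\rho)^{w/u_t}\le e^{-w/\rho}.$$

A group has at most $1/u_t$ active indices, which is fewer than its number of progeny. The calls and family sizes of a complete run are not random. A union bound gives $ne^{-w/\rho}$. $\square$

## B. Proof of Proposition 2

Fix the design. We use two facts about inheritance.

**(F1)** A junction carried by a progeny is either its own or is carried by the parent from which that position was copied.

**(F2)** For a block $B$, define the *source* of position $p$ in line $x$ as the first line on its lineage that existed before $B$. The source is constant on any interval in which $x$ carries no junction of $B$, because the lineage can change only at a crossover of one of its members. Every older junction that $x$ carries in such an interval is carried by that source.

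For a junction $(z,p)$ of $B$, its *left source* is the source in $z$ of the positions immediately to the left of $p$. No other line has a crossover at $p$. Hence these positions have that same source in every line that carries $(z,p)$.

**Lemma B.1.** *A block of at most $s$ seasons has a $\big(w(2^s-1),\,2^{-\nu-1}\big)$-marking.*

*Proof.* Whenever a progeny has more than $w$ crossovers, mark its own junctions. By Assumption 1(2), the expected number of marks per progeny is at most $\rho2^{-w}\le2^{-\nu-1}$. By (F1), one season raises the largest number of unmarked junctions in a line from $D$ to at most $2D+w$. $\square$

A *$\delta$-flagging of $B$ with rate $\psi$* permanently flags junctions of $B$, again using only the history so far. It must flag at most $\psi\,n(B)$ junctions in expectation. At the end of each season, any two unflagged junctions of $B$ carried by the same line must be more than $\delta$ apart.

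**Lemma B.2.** *Suppose that $B$ without its last season has a $(D,\varphi)$-marking, where $D\ge1$. Then for every $\delta>0$, the block $B$ has a $\delta$-flagging with rate $\varphi+5\rho D\delta$.*

*Proof.* Flag every marked junction. For each progeny $x$ grown in $B$, also flag:

- each junction of $x$'s own that is within $\delta$ of another crossover of $x$;
- each junction of $B$ that is carried by a parent of $x$, was unmarked at the start of the season, and is within $\delta$ of a crossover of $x$.

The parents carry at most $2D$ such unmarked junctions, whose positions are known before $x$ is drawn. By Assumption 1(1), the conditional expected number of additional flags is at most $\rho\delta+2D\cdot2\rho\delta\le5\rho D\delta$ per progeny.

Suppose that at the end of some season a line carries two unflagged junctions of $B$ at positions $p<p'\le p+\delta$. Take an earliest such line $x$. If $x$ has no crossover in $[p,p']$, then one parent carries both junctions, contradicting the choice of $x$.

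So $x$ has a crossover in $[p,p']$. If both junctions are its own, they were flagged. Otherwise one is inherited and lies within $\delta$ of that crossover. It was then flagged either because it was marked or by the second rule. Both cases are contradictions. $\square$

**Lemma B.3.** *Let $B$ consist of consecutive blocks $B_0,\dots,B_j$. Suppose that $B_t$ has a $\delta_t$-flagging with rate $\psi_t$ for each $t<j$, and that $B_j$ has a $(D_j,\psi_j)$-marking. Then $B$ has a $(D,\varphi)$-marking with*

$$D=\sum_{t<j}\frac{2^t}{\delta_t}+2^j(D_j+1),\qquad\varphi=\max_{t\le j}2^t\psi_t.$$

*Proof.* Refer to the given marks of $B_j$ as flags also. When a junction $(z,p)$ of $B_t$ is flagged, mark it and consider its left source with respect to $B_t$. Among the junctions of $B$ that this source carries to the left of $p$ and that were unmarked at the start of $B_t$, mark the $2^t-1$ nearest to $p$. If there are fewer, mark them all.

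Each flag in $B_t$ causes at most $2^t$ marks. The expected number of marks is thus at most $\sum_t2^t\psi_t\,n(B_t)\le\varphi\,n(B)$.

Let $\alpha_t=\sum_{s<t}2^s/\delta_s$. We claim that at the start of $B_t$, every line carries at most

$$2^t-1+\alpha_t|I|\tag{B.1}$$

unmarked junctions of $B$ in every interval $I$. For $t=0$ there are no junctions of $B$.

Assume the claim for $t$. Consider a line $x$ and an interval $I$ at the end of a season of $B_t$. Let $f$ be the number of unflagged junctions of $B_t$ that $x$ carries in $I$. Cut $I$ at all junctions of $B_t$ that $x$ carries, flagged or not. By (F2), each resulting piece $I'$ comes from one source, to which (B.1) applies.

If the right endpoint of $I'$ is a flagged junction, its source is the left source of that junction. The rightmost $2^t-1$ junctions counted by (B.1) in $I'$, or all of them if there are fewer, have then been marked. At most $\alpha_t|I'|$ remain.

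There are at most $f+1$ other pieces. Including the $f$ unflagged cuts, the number of unmarked junctions of $B$ that $x$ carries in $I$ is at most

$$\alpha_t|I|+(f+1)(2^t-1)+f=\alpha_t|I|+(f+1)2^t-1.\tag{B.2}$$

For $t<j$ we have $f\le1+|I|/\delta_t$, so (B.2) is at most $2^{t+1}-1+\alpha_{t+1}|I|$. This proves the claim for $t+1$; if $B_t$ is empty, that claim is immediate. For $t=j$ we have $f\le D_j$. In all cases, taking $I=[0,1]$ shows that a line carries at most $D$ unmarked junctions of $B$. $\square$

*Proof of Proposition 2.* We use induction on $\kappa$. If $\kappa\le2a$, the block is empty. Otherwise let

$$k_t=\kappa-\lambda-2t-2a,\qquad j=\#\{t\ge0:k_t>0\}\le\kappa-2a.$$

By (3), and because the terms with $t\ge j$ vanish,

$$S(\kappa-2a,\lambda+2a)\le\sum_{t<j}\Big(\big\lceil S(k_t-2a,\lambda+t+2a)\big\rceil+1\Big)+(\kappa-2a-j).$$

The right side is an integer. We can therefore divide the block into $B_0,\dots,B_j$, with lengths at most the corresponding terms on the right.

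For $t<j$, the induction hypothesis applies to the pair $(k_t,\lambda+t)$. It gives a $\big(2^{k_t},(k_t+1)2^{-\lambda-t}\big)$-marking of $B_t$ without its last season. Lemma B.2 with $\delta_t=w2^{t-\kappa}$ gives a $\delta_t$-flagging of $B_t$ with rate

$$\psi_t=(k_t+1)2^{-\lambda-t}+\frac{5\rho}{w}2^{-\lambda-t}\le(\kappa+1)2^{-\lambda-t}.$$

For $B_j$, Lemma B.1 gives $D_j+1\le w2^{\kappa-2a-j}$ and $\psi_j=2^{-\nu-1}\le2^{-\lambda-j}$.

Lemma B.3 now gives a marking with $\varphi\le(\kappa+1)2^{-\lambda}$ and

$$D\le\frac{j2^\kappa}{w}+\frac{2^\kappa}{w}\le2^\kappa,$$

since $j+1\le\nu+2\le w$. $\square$

## C. Proofs of Theorems 1 and 2

### C.1 Proof of Theorem 2(i)

Set

$$\eta=\big\lceil\max\{\lambda^*,\sqrt{a\nu}\}\big\rceil,\qquad h=\lceil\nu/\eta\rceil,\qquad T'=\min\{T,e^{2\sqrt\nu}\},$$

$$\kappa=\lfloor\nu-\eta-4ah-\log T'\rfloor-1.$$

Then

$$\log K-\kappa\le(\eta-\lambda^*)+4ah+\log T'+2.\tag{C.1}$$

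For every $T$, the right side is $O(\sqrt{\nu\log\nu})$.

Suppose that $T\le\nu^A$, and let $d=\lfloor A\rfloor+1$. At $\lambda=\nu/(2d)$, the term of index $d$ in $S(\nu-\lambda,\lambda)$ is $(\nu/2)^d/(d!)^2$, which exceeds $T$ for large $\nu$. For such $\nu$ we have $\lambda^*\ge\nu/(2d)$. It follows that $h\le2d$ and, for large $\nu$, that $\eta-\lambda^*\le1$. Thus (C.1) is $O(\log\nu)$.

In both cases $2^{-\kappa}\le R/K$ when $C$ is large enough. By the hypothesis on the target, every interval of length at most $2^{-\kappa}$ is then fitted by a founder.

Run $\mathrm{ASSEMBLE}([0,1],\kappa,\eta+4ah)$. Proposition 1 applies because $\kappa\le\nu\le h\eta$. The number of seasons is at most

$$S(\kappa+1,\eta)\le S(\nu-\lambda^*,\lambda^*)\le T'.$$

The number of progeny is at most $T'2^{\kappa+\eta+4ah}\le b$. The failure probability is at most $be^{-w/\rho}\le be^{-5\nu}\le1/b$. $\square$

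### C.2 Proof of Theorem 2(ii)

The expected total number of crossovers is at most $\rho b$. If $\lambda^*<2a$, this gives $\mathrm E[J]\le\rho w^2K$.

Otherwise let $\lambda=\lfloor\lambda^*\rfloor-2a$ and $\kappa=\lceil\nu\rceil-\lambda$. Both are nonnegative, since $2a\le\lambda^*\le\nu$. Because $\lambda^*>0$, continuity and monotonicity give

$$T=S(\nu-\lambda^*,\lambda^*)\le S(\kappa-2a,\lambda+2a).$$

Apply Proposition 2 to all $T$ seasons. A line carries at most $2^\kappa$ unmarked junctions, and at most all of the marked ones. Therefore

$$\mathrm E[J]\le2^\kappa+(\kappa+1)2^{-\lambda}b\le(\nu+4)2^{-\lambda}b\le2(\nu+4)w^2K.$$

Since $w=O(\nu)$, the result follows. $\square$

### C.3 Proof of Theorem 1

*Upper bound.* Represent the effects as $\beta_{fi}=W_f(i/L)-W_f((i-1)/L)$, for independent standard Brownian motions $W_f$. Let

$$Z=\max_{f\le r}\ \sup_{0\le s<s'\le1}\frac{|W_f(s')-W_f(s)|}{\sqrt{(s'-s)\ln(e/(s'-s))}}.$$

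By Lévy's modulus of continuity, $Z$ is almost surely finite (Mörters and Peres, 2010, Chapter 1). An almost surely finite supremum of the absolute value of a separable centered Gaussian process has finite moments of all orders (Fernique, 1970). Thus $\mathrm E[Z^4]$ is a finite constant depending only on $r$.

Divide the loci of a line $x$ into $m$ maximal runs with a common founder, containing fractions $q_1,\dots,q_m$ of the loci. Then $m\le M:=\min\{L,J+1\}$. The Cauchy–Schwarz inequality and the entropy bound $\sum_iq_i\ln(1/q_i)\le\ln m$ give

$$Y(x)\le Z\sum_{i=1}^m\sqrt{q_i\ln(e/q_i)}\le Z\sqrt{M\ln(eM)}.$$

The function $y\mapsto\ln^2(ey)$ is concave for $y\ge1$, and $\mathrm E[M]\le1+\rho b$. Hölder's and Jensen's inequalities yield

$$\mathrm E\Big[\max_xY(x)\Big]\le\mathrm E[Z^4]^{1/4}\ \mathrm E[M]^{1/2}\ \big(\ln(e(1+\rho b))\big)^{1/2}.$$

This step allows the design to depend on the effects. Theorem 2(ii) gives $\mathrm E[M]=O(\nu^3\min\{L,K\})$, which proves the upper bound.

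*Lower bound.* The larger of two independent standard normal variables has mean $1/\sqrt\pi$. Hence the founders alone give $V(b,T)\ge1/\sqrt\pi$. Let $k=K/R$, with $R$ as in Theorem 2(i). If $k<1$, this bound suffices after increasing $C$.

Otherwise let $m=\lceil L/k\rceil\le L$. Form $\lfloor L/m\rfloor$ consecutive runs of $m$ loci, and target the odd-numbered runs. There are at least $L/(4m)$ of these. On each one, specify the founder with the largest total effect over the run.

Loci in different targeted runs are at least $(m+1)/L>1/k$ apart. By Theorem 2(i), conditionally on the effects, Algorithm 1 produces the target with probability at least $1-1/b$. Take its output on success, and founder 1 on failure.

Let $G$ and $G_1$ be the total effects of the target and of founder 1 on the targeted loci. Then $G\ge G_1$, $\mathrm E[G_1]=0$, and

$$\mathrm E[G]\ge\frac{L}{4m}\sqrt{\frac{m}{\pi L}}\ge\frac14\sqrt{\frac{\min\{L,k\}}{2\pi}}.$$

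The effects at untargeted loci are independent of the chosen line, so their expected contribution is zero. Consequently,

$$V(b,T)\ge\mathrm E[G]-\mathrm E\big[(G-G_1)\mathbb I_{\{\text{failure}\}}\big]\ge(1-1/b)\,\mathrm E[G].$$

Substituting $k=K/R$ and increasing $C$ if necessary completes the proof. $\square$
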